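# Perturbed after all: entrywise spectral analysis under limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random noise usually moves each entry of an eigenvector far less than the Davis–Kahan theorem allows. We determine how much independence this effect requires. Suppose an incoherent low-rank matrix with an eigenvalue $\theta\sqrt n$ is perturbed by bounded, centered, $k$-wise independent noise of small spectral norm, with $k$ even. We show that the worst-case perturbation of the eigenvector in $\infty$-norm is
$$\frac{n^{1/k}}{\theta\sqrt n}+\frac1{\theta^{\lfloor k/4\rfloor+1}},$$
up to a polylogarithmic factor in $\theta$. The second term is invisible to first-order analysis. Because of it, reading the communities of a dense blockmodel from the signs of an eigenvector takes asymptotically twice as much independence as estimating that eigenvector in 2-norm. Between the two thresholds the plain spectral method can fail while a clean-up step succeeds. We also show that $(\log n)$-wise independence already gives the rate known for fully independent noise.

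## 1 Introduction

A spectral algorithm often makes one decision for each entry of an eigenvector, such as the community of a node. For all of these decisions to be right, every entry must be accurate. Let $M$ be a symmetric $n\times n$ matrix with a simple eigenvalue $\lambda$ and unit eigenvector $u$. We observe $M+H$, where $H$ is symmetric noise. Let $(\tilde\lambda,\tilde u)$ be the eigenpair in the same position of its spectrum, with $\langle\tilde u,u\rangle\ge0$. The classical estimates make no assumption on $H$.

**Theorem 1** (Weyl; Davis–Kahan, in the form of [19]). *If $\lambda$ is at distance $\gamma$ from the other eigenvalues of $M$, then $|\tilde\lambda-\lambda|\le\|H\|$ and $\|\tilde u-u\|_2\le2^{3/2}\|H\|/\gamma$.*

Suppose that $\|H\|\asymp\sqrt n$ and $\gamma\asymp\lambda=\theta\sqrt n$. The error is then $O(1/\theta)$ in 2-norm, and Theorem 1 allows all of it to sit in one entry. Eldridge, Belkin and Wang [8] showed that independent noise spreads the error almost evenly over the entries. They expand $\tilde u$ in a Neumann series with terms $(H/\tilde\lambda)^pu$ and bound each term through its moments.

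A moment of degree $k$ involves only $k$ entries of $H$ at a time, so their argument does not use full independence. This suggests a question: *if only every $k$ entries of the noise are independent, how much of the improvement over Davis–Kahan survives?* Section 4 gives the following answer.

**"Theorem" 1.** *Under $k$-wise independent noise with $\|H\|=O(\sqrt n)$, the worst-case size of $\|\tilde u-u\|_\infty$ is*
$$\Psi_k(\theta)=\frac{n^{1/k}}{\theta\sqrt n}+\frac1{\theta^{\lfloor k/4\rfloor+1}}.$$

The first term is the worst-case size of the linear correction $Hu/\lambda$. The second is a power of the Davis–Kahan bound, and every four degrees of independence raise that power by one. It comes from a single term deep in the Neumann series, which can concentrate on one coordinate. Section 2 draws a consequence for clustering.

**"Theorem" 2.** *In a dense blockmodel, 2-norm consistency of the eigenvector requires $k\approx\log n/\log\theta$. Exact recovery from its signs requires $k\approx2\log n/\log\theta$.*

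Most of the work is in the lower bound. We must plant a large entry in $H^pu$ without changing the joint law of any $k$ entries of $H$. Our tool, the *chain trick*, uses a short chain of Gaussian vectors to build a bounded random matrix with prescribed correlations along walks.

**Related work.** The series expansion and moment bound of [8] build on Erdős, Knowles, Yau and Yin [9]; see also [7]. That moment bound uses moments of degree about $(\log n)^\xi$, with $\xi>1$, and loses a factor $(\log n)^\xi$ for each power of $H$. Leave-one-out arguments give the sharp factor $\sqrt{\log n}$. In particular, Abbe, Fan, Wang and Zhong [1] proved that $\tilde u\approx(M+H)u/\lambda$ entrywise, and deduced that spectral bisection needs no clean-up step. Later results include [12, 13, 14]. These works assume independent entries or decouple a whole row from the rest of the matrix, which $k$-wise independence does not permit. The deterministic bound of [10] depends on the absolute row sums of $H$, which here have order $n$.

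Graphs and matrices with $k$-wise independent entries are studied in [3, 15], where the spectral results concern eigenvalues. We know of no earlier determination of the entrywise eigenvector error in this model.

We borrow several ideas. The passage from approximate to exact $k$-wise independence is that of [2]. Moment matching is a standard source of extremal $k$-wise independent laws [4], and rotation-invariant ensembles are used in [6] to hide an eigenvalue from low-degree polynomials. Our chain is modeled on the tridiagonalization of Gaussian matrices [16] and on Bolthausen's conditioning argument [5].

**Conventions and notations.** Throughout, $n$ is large, and $k$ is an even integer with $2\le k\le n/2$ which may depend on $n$. We put
$$L=\log n,\qquad \Lambda=L^{15},\qquad p_*=\lfloor k/4\rfloor+1,\qquad q_p=2\lfloor k/(2p)\rfloor .$$
Thus $q_p$ is the largest even $q$ with $pq\le k$. In particular $q_1=k$ and $q_{p_*}=2$.

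A *$k$-wise independent noise matrix* is a symmetric $H$ whose entries $H_{ij}$, $i\le j$, are centered, at most 1 in absolute value, and $k$-wise independent. We write $X=H/\sqrt n$. A *profile* is a symmetric matrix $P$ with entries in $[1/4,3/4]$. We say that $H$ has profile $P$ if $H_{ij}+P_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for all $i,j$. The constants $C,c>0$ may change from line to line and depend only on the constants of Setting 2 below. "W.h.p." means with probability $1-o(1)$.

## 2 Application: the stochastic blockmodel

We begin with the case of two communities.

**Definition 1.** A *$k$-wise independent blockmodel* with edge probability matrix $M$ is a random symmetric matrix $A$ whose entries $A_{ij}\sim\mathrm{Bernoulli}(M_{ij})$, $i\le j$, are $k$-wise independent.

Any $k$ potential edges of such a graph have exactly the joint law they have in the usual blockmodel.

**Setting 1.** The labels $z\in\{\pm1\}^n$ sum to zero, $1\le\theta\le\sqrt n/4$, and $M_{ij}=\frac12+\theta z_iz_j/\sqrt n$. The nonzero eigenvalues of $M$ are $n/2$ and $\lambda=\theta\sqrt n$, and the latter has eigenvector $u=z/\sqrt n$. We put $H=A-M$ and let $\tilde u$ be an eigenvector for the second largest eigenvalue of $A$.

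Two thresholds govern this setting:
$$\theta_2=n^{1/k},\qquad\theta_\infty=n^{1/(2p_*)}.$$

| $k$ | 4 | 6 | 8 | 10 | 12 | $k\to\infty$ |
|---|---|---|---|---|---|---|
| $\theta_2$ | $n^{1/4}$ | $n^{1/6}$ | $n^{1/8}$ | $n^{1/10}$ | $n^{1/12}$ | $n^{1/k}$ |
| $\theta_\infty$ | $n^{1/4}$ | $n^{1/4}$ | $n^{1/6}$ | $n^{1/6}$ | $n^{1/8}$ | $n^{(2+o(1))/k}$ |

**Theorem 2.** *Assume Setting 1, with $k\ge4$ and $n^{1/k}\ge\Lambda$.*

*(a) If $\theta\ge\Lambda\theta_2$, then in every $k$-wise independent blockmodel $\|\tilde u-u\|_2\to0$ in probability. Moreover, $\lceil\log_2n\rceil$ rounds of the clean-up step $s\mapsto\operatorname{sign}((A-\frac12\mathbf 1\mathbf 1^\top)s)$, started at $\operatorname{sign}(\tilde u)$, return $z$ w.h.p.*

*(b) If $\theta\le\theta_2/\Lambda$, then in some $k$-wise independent blockmodel $\langle\tilde u,u\rangle\to0$ in probability.*

*(c) If $\theta\ge\Lambda\theta_\infty$, then in every $k$-wise independent blockmodel $\operatorname{sign}(\tilde u)=z$ w.h.p.*

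*(d) If $\Lambda\le\theta\le\theta_\infty/\Lambda$, then in some $k$-wise independent blockmodel $\|H\|\le2\sqrt n$ w.h.p., and yet $\operatorname{sign}(\tilde u)\ne\pm z$ with probability at least $\frac12-o(1)$.*

The proof is given in Examples 1 and 2, after the general results on which it rests.

**Remark 1.** Take $k=6$ and $\theta=n^{1/5}$. The linear approximation $Au/\lambda$ is then within $o(1/\sqrt n)$ of $u$ in every entry. The eigenvector $\tilde u$ can nevertheless have an entry which is too large by a factor $n^{1/10-o(1)}$. The linearization of [1] can therefore fail even when the spectral norm and the linear term are both small.

## 3 Eigenvalue perturbation

To apply Theorem 1 we need the size of $\|H\|$. The upper bound below is the usual trace estimate. We include the converse in order to locate the 2-norm threshold. The proofs are in Appendices A.1 and B.2.

**Theorem 3.** *Every $k$-wise independent noise matrix satisfies $\mathbb E\|X\|^k\le C^kn$. If $n^{1/k}\ge\Lambda$, then for every profile there is a $k$-wise independent noise matrix with that profile whose largest eigenvalue is at least $n^{1/2+1/k}/L^5$ w.h.p.*

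**Example 1** (Proof of Theorem 2(a) and (b)). For (a), Theorem 3 gives $\|H\|=o(\lambda)$ w.h.p. Hence $\|\tilde u-u\|_2=o(1)$, and $\operatorname{sign}(\tilde u)$ has $o(n)$ errors. Each $(Xz)_i$ has the same $k$th moment as under independence, which is at most $(Ck)^{k/2}$. So $\|Hz\|_\infty=o(\lambda)$ w.h.p.

Suppose that a sign vector $s$ has $m\le n/8$ errors. Then
$$(A-\tfrac12\mathbf 1\mathbf 1^\top)s=\lambda(1-2m/n)z+Hz+H(s-z).$$
An error at $i$ in the next round forces $|(H(s-z))_i|\ge\lambda/2$. There are at most $16m\|H\|^2/\lambda^2\le m/2$ such indices, so each round halves the number of errors.

For (b), take $H$ from Theorem 3 with profile $M$. Let $(\eta,f)$ be its top eigenpair, so that $\lambda=o(\eta)$, and put $e=\mathbf 1/\sqrt n$. Pairwise independence gives $\mathbb E\|He\|_2^2\le n$ and $\mathbb E\|Hu\|_2^2\le n$. Both norms are therefore $o(\eta)$ w.h.p., and $\langle f,e\rangle=\langle f,He\rangle/\eta=o(1)$.

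Since $M\succeq\frac n2ee^\top$ and $\eta\le n$, every $v=ae+bf$ satisfies
$$v^\top Av\ge\tfrac\eta2a^2+\eta b^2-o(\eta)(a^2+b^2).$$
The max-min principle gives $\tilde\lambda\ge\eta/3$. Hence $|\langle\tilde u,u\rangle|\le\|Au\|_2/\tilde\lambda=o(1)$. ∎

## 4 Eigenvector perturbation

**Setting 2.** The matrix $M=\sum_{s=1}^r\lambda_su^{(s)}u^{(s)\top}$ has orthonormal eigenvectors with $\|u^{(s)}\|_\infty\le\mu/\sqrt n$. The eigenvalues are listed in any order. We study $u=u^{(1)}$ and $\lambda=\lambda_1=\theta\sqrt n>0$, and assume that $|\lambda_s-\lambda|\ge\kappa\lambda$ for $s\ne1$. Here $r$, $\mu\ge1$ and $\kappa\in(0,1]$ are constants. We put $w^{(s)}=\sqrt n\,u^{(s)}$ and $w=w^{(1)}$.

The form of $\Psi_k$ can be guessed from the Neumann series, which says roughly that
$$\sqrt n(\tilde u-u)\approx\sum_{p\ge1}\theta^{-p}X^pw.$$
An entry of $X^pw$ is a polynomial of degree $p$ in the noise, so we know its moments up to order $q_p$. A union bound gives $\|X^pw\|_\infty\lesssim n^{1/q_p}$. Once $4p>k$ the fourth moment is lost, and this bound becomes the trivial $\sqrt n$. That first happens at $p=p_*$. The terms $p=1$ and $p=p_*$ turn out to dominate all others.

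**Theorem 4** (Upper bound). *In Setting 2, every $k$-wise independent noise matrix satisfies*
$$\mathbb E\big[\|\tilde u-u\|_\infty\,\mathbb 1\{\|H\|\le\kappa\lambda/4\}\big]\le\sqrt k\;\Psi_k(\theta/C).$$

Let $k$ be the least even integer above $\log n$. Then $n^{1/k}\le e$, and for $\theta$ above a large constant the first term of $\Psi_k(\theta/C)$ dominates. Theorem 3 shows that $\|H\|\le\kappa\lambda/4$ w.h.p. We recover the rate of the independent case.

**Corollary 1.** *In Setting 2, if $k\ge\log n$ and $\theta\ge C$, then $\|\tilde u-u\|_\infty=O_{\mathbb P}(\sqrt{\log n}/\lambda)$.*

Our main result is that both terms of $\Psi_k$ are attained. This holds for every $M$, and with noise whose spectral norm has the same order as under full independence.

**Theorem 5** (Lower bound). *Assume Setting 2, with $\theta\ge\Lambda$ and $n^{1/k}\ge\Lambda$. For every profile there is a $k$-wise independent noise matrix $H$ with that profile such that, w.h.p.,*
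$$\|H\|\le2\sqrt n\qquad\text{and}\qquad\varsigma\,(\tilde u_\alpha-u_\alpha)\ge2\Psi_k(\Lambda\theta).$$
*Here $\alpha$ is a random index and $\varsigma$ is a uniform sign independent of $\alpha$.*

Theorems 4 and 5 are proved in Appendices A.2 and C.2. For fixed $k$ they match up to a polylogarithmic factor. We have not optimized $\Lambda$. The lower bound does not cover sparse profiles, $\theta<\Lambda$, or $k>\log n/(15\log\log n)$.

**Interactions with $k$-wise independent perturbations.** The union bound above is in fact sharp for each power separately. The proofs are in Appendices A.1 and C.2.

**Theorem 6.** *Let $\|w\|_2=\sqrt n$, $\|w\|_\infty\le\mu$ and $1\le p\le k/2$. Every $k$-wise independent noise matrix satisfies*
$$\mathbb E\|X^pw\|_\infty\le\mathbb E\|X^pw\|_{q_p}\le C^p\sqrt k\,n^{1/q_p}.$$
*If $n^{1/k}\ge\Lambda$, then for every profile there is a $k$-wise independent noise matrix with that profile such that, w.h.p., $\|X\|\le2$ and $\|X^pw\|_\infty\ge\Lambda^{-p}n^{1/q_p}$.*

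**The chain trick.** We outline the construction. An obvious attempt is to align one row of $X$ with $X^{p-1}w$. But this disturbs the short cycles through the corresponding node, and those involve few edges. We instead prescribe all low-order correlations at once.

Let $\Xi$ be the symmetric matrix with zero diagonal and entries $\xi_{ij}/\sqrt n$, where the $\xi_{ij}$, $i<j$, are formal variables. Given a vector $y$ and a small $\delta>0$, we ask that the expected product of any few distinct entries of $H$ equal the corresponding coefficient of
$$\exp\big(\langle y,\zeta\rangle-\tfrac12\|\zeta\|_2^2\big),\qquad\zeta=\delta\,\Xi^pw.\tag{1}$$
This plants the vector $\delta y$ in $X^pw$.

For standard Gaussian $y$, the average of (1) is 1, as for independent noise. If $y$ only matches the Gaussian moments through order $q+1$, the average still agrees with 1 below degree $p(q+2)$. For even $q$, such a $y$ can have a coordinate of size nearly $n^{1/q}$.

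It remains to show that (1) comes from an actual random matrix. The chain trick (Lemma 3) does this for $\exp(a^\top R(\Xi)a)$, where $R$ is any small polynomial without constant term. Its coefficients may have either sign, so (1) follows by polarization.

**Example 2** (Proof of Theorem 2(c) and (d)). Setting 1 is a case of Setting 2 with $r=2$ and $\mu=\kappa=1$. In (c) we have $\theta_\infty\ge\theta_2$, so $\|H\|=o(\lambda)$ w.h.p. Also $\sqrt{kn}\,\Psi_k(\theta/C)\le2C\sqrt k/\Lambda\to0$. Theorem 4 gives $\|\sqrt n\,\tilde u-z\|_\infty<1$ w.h.p.

In (d) we have $\Psi_k(\Lambda\theta)\ge1/\sqrt n$. Apply Theorem 5 with profile $M$. With probability $\frac12-o(1)$ its conclusion holds and $\varsigma=-z_\alpha$, so node $\alpha$ receives the wrong sign. By Theorem 1, all but $o(n)$ nodes receive the right one. ∎

## A Upper bound proofs

We use two standard facts about a symmetric $H$ whose entries on and above the diagonal are fully independent, centered and bounded by 1.

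* We have $\mathbb P(\|X\|\ge s)\le e^{-cns^2}$ for $s\ge C$ [17, §4.4]. Hence $\mathbb E\|X\|^m\le C^m$ for $m\le n$.
* If the variances are at most $1/4$, then $\|X\|\le1+o(1)$ w.h.p. [18].

### A.1 Proofs of the upper bounds in Theorems 3 and 6

Let $q=q_p$. Both $\operatorname{tr}X^k$ and $(X^pw)_\alpha^q$ are polynomials of degree at most $k$. We may therefore compute their means as if the entries were independent. This gives $\mathbb E\|X\|^k\le\mathbb E\operatorname{tr}X^k\le C^kn$.

Let $X_-$ and $w_-$ be obtained by deleting index $\alpha$, and let $x$ be row $\alpha$ of $X$ without its diagonal entry. Splitting each walk at its last visit to $\alpha$ gives
$$(X^pw)_\alpha=(X^p)_{\alpha\alpha}w_\alpha+\sum_{j=0}^{p-1}(X^j)_{\alpha\alpha}\,\langle x,X_-^{p-1-j}w_-\rangle .$$
In the independent model, given $X_-$, Hoeffding's inequality shows that the inner product is sub-Gaussian with parameter at most $\|X_-\|^{p-1-j}$. Its $L^{2q}$ norm is thus at most $C^{p-j}\sqrt q$. The $L^{2q}$ norm of $(X^j)_{\alpha\alpha}$ is at most $C^j$. By Cauchy–Schwarz and Minkowski, $\mathbb E(X^pw)_\alpha^q\le(C^p\sqrt q)^q$. Summing over $\alpha$ and applying Jensen's inequality finishes the proof. ∎

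### A.2 Proof of Theorem 4

Assume $\|H\|\le\kappa\lambda/4$ and put $\tilde\theta=\tilde\lambda/\sqrt n$. Then $\tilde\theta\ge3\theta/4$ and $\|X\|\le\tilde\theta/3$. As in [8], we expand $\tilde u=(\tilde\lambda-H)^{-1}M\tilde u$ to obtain
$$\sqrt n\,\tilde u=\sum_{s=1}^rc_s\sum_{j\ge0}\tilde\theta^{-j}X^jw^{(s)},\qquad c_s=\frac{\lambda_s}{\tilde\lambda}\langle\tilde u,u^{(s)}\rangle=\mathbb 1\{s=1\}+O\Big(\frac{\|X\|}\theta\Big).\tag{2}$$
For $s=1$ the estimate of $c_s$ follows from Theorem 1. For $s\ne1$ it follows from the identity $(\tilde\lambda-\lambda_s)\langle\tilde u,u^{(s)}\rangle=\langle H\tilde u,u^{(s)}\rangle$ and the bound $|\lambda_s|\le C|\tilde\lambda-\lambda_s|$.

For $j\ge p_*$ we use $\|X^jw^{(s)}\|_\infty\le\|X\|^{j-p_*}\|X^{p_*}w^{(s)}\|_2$ and sum a geometric series. By the bounds of A.1, the expectation in the theorem is at most
$$\sqrt{k/n}\,\sum_{j=1}^{p_*}(C/\theta)^jn^{1/q_j}\le\sqrt{k/n}\,\max_{1\le j\le p_*}(2C/\theta)^jn^{1/q_j}.$$

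It remains to show that the maximum is attained at an endpoint. This holds if $1/q_j$ lies below the chord joining $(1,1/k)$ to $(p_*,1/2)$. Let $2\le j<p_*$, so that $k\ge8$ and $q_j\ge4$. The number $j(q_j+2)$ is even and exceeds $k$. Therefore
$$\frac1{q_j}\le\frac3{2(q_j+2)}\le\frac{3j}{2(k+2)}\le\frac1k+(j-1)\frac{2(k-2)}{k^2}.$$
The last inequality follows by comparing the values at $j=2$ and the slopes. The chord has slope $(\frac12-\frac1k)/\lfloor k/4\rfloor\ge2(k-2)/k^2$, as required. ∎

## B Constructing $k$-wise independent noise

From now on $n^{1/k}\ge\Lambda$ and a profile $P$ is fixed. Put $N=4k$, so that $N=o(L)$. For a set $S$ of positions on or above the diagonal, write $Y^S=\prod_{e\in S}Y_e$.

A quantity is *negligible* if it is at most $e^{-cL^2}$ in absolute value. It remains negligible after multiplication by $n^{O(N)}$. We will often set a variable to zero on an event of negligible probability. In each case the variable has second moment $n^{O(N)}$, so by Cauchy–Schwarz its mean changes negligibly. We call this *truncation*.

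### B.1 From real matrices to graphs

Let $Y$ be a random symmetric matrix with zero diagonal and entries in $[-1/4,1/4]$. Its *rounding* $H^0$ is drawn as follows: given $Y$, the variables $H^0_e+P_e\sim\mathrm{Bernoulli}(P_e+Y_e)$ are independent. By [18],
$$\mathbb E[(H^0)^S\mid Y]=Y^S,\qquad\|H^0-Y\|\le\tfrac32\sqrt n\quad\text{w.h.p.}\tag{3}$$

**Lemma 1** (after [2]). *If $\mathbb EY^S$ is negligible for $1\le|S|\le k$, then there is a $k$-wise independent noise matrix $H$ with profile $P$ such that $H=H^0$ w.h.p.*

*Proof.* Put $m_S=\mathbb EY^S$ and $V_S=\prod_{e\in S}P_e(1-P_e)\ge6^{-k}$. Let $\pi$ be the law with profile $P$ and independent entries. Let $\pi_S$ have density $1-\operatorname{sign}(m_S)H^S$ with respect to $\pi$. Under $\pi_S$, the product $H^S$ has mean $-\operatorname{sign}(m_S)V_S$, and every other nonempty product has mean zero.

Mix the law of $H^0$ and the laws $\pi_S$, $1\le|S|\le k$, with relative weights $1$ and $|m_S|/V_S$. The total weight of the $\pi_S$ is negligible. Under the mixture, $\mathbb EH^S=0$ for $1\le|S|\le k$. Each entry takes two values, so these moments determine the joint law of any $k$ entries, which is therefore the same as under $\pi$. ∎

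### B.2 Moving one point

**Lemma 2.** *Let $2\le q\le k$ and $t=n^{1/q}/L$. Suppose that the empirical distribution function of $x\in\mathbb R^n$ is uniformly within $n^{-1/10}$ of that of the standard Gaussian or semicircle law. Then there is a vector $x'$ with the same first $q$ power sums as $x$, in which one coordinate equals $t$ and every other coordinate has moved by at most 1.*

*Proof.* Choose $i_0$ with $|x_{i_0}|\le1$ and set $x'_{i_0}=t$. Let $I$ be the set of other indices with $|x_i|\le1$. For $i\in I$ set $x_i'=x_i+\sum_{b=1}^q\beta_bx_i^{b-1}$, and leave the remaining coordinates unchanged. We must solve
$$F_a(\beta):=\frac1{an}\sum_{i\in I}\big((x'_i)^a-x_i^a\big)=\frac{x_{i_0}^a-t^a}{an},\qquad1\le a\le q,$$
with $\|\beta\|_1\le1$. Each right side is at most $2L^{-q}$ in absolute value.

We have $F(0)=0$, and the Jacobian at zero has entries $\frac1n\sum_{i\in I}x_i^{a+b-2}$. It is within $O(qn^{-1/10})$ of the Gram matrix of the monomials on $[-1,1]$, taken with a density bounded below. That Gram matrix has least eigenvalue at least $C^{-q}=n^{-o(1)}$, because the normalized Legendre polynomials of degree below $q$ have coefficients at most $C^q$.

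The second derivatives of $F$ are at most $C^q$ on $\|\beta\|_1\le1$. By the quantitative inverse function theorem, the image of this set contains a ball of radius $C^{-q}$ about zero, for a larger $C$. For large $n$ the ball contains the right side. ∎

*Proof of the lower bound in Theorem 3.* Let $x$ be the spectrum of a GOE matrix with off-diagonal variance $1/n$. W.h.p. $\|x\|_\infty\le3$. Its empirical distribution function is within $O_{\mathbb P}(n^{-1/2})$ of the semicircle law [11], so w.h.p. Lemma 2 applies with $q=k$. When it does not, put $x'=x$.

Let $O$ be an independent Haar orthogonal matrix and put $W=O\operatorname{diag}(x')O^\top$. Averaging a polynomial of degree at most $k$ in $W$ over $O$ gives a symmetric polynomial in $x'$ of degree at most $k$. This depends only on the first $k$ power sums. Hence $W$ has the moments of the GOE through degree $k$.

Let $o_i$ be the rows of $O$. Given $o_i$, another row $o_j$ is uniform on the unit sphere of $o_i^\perp$. Outside an event of negligible probability, for all $i\ne j$,
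$$\sqrt n\,|W_{ij}|\le2L\|\operatorname{diag}(x')o_i\|_2\le2L\|o_i\|_\infty\|x\|_2\le8L^2 .$$
Also, w.h.p., $|W_{ii}|\le4+t\|o_i\|_\infty^2\le5$ for all $i$.

Let $Y$ be the off-diagonal part of $L^{-3}\sqrt n\,W$, truncated when an entry exceeds $1/4$ in absolute value. Lemma 1 applies. By (3), the largest eigenvalue of $H$ is w.h.p. at least $(L^{-3}(t-5)-\frac32)\sqrt n\ge n^{1/2+1/k}/L^5$. ∎

### B.3 The chain trick

Recall the matrix $\Xi$ from Section 4. We work with power series in the $\xi_e$, modulo all squares $\xi_e^2$ and all terms of degree greater than $N$. For a random symmetric matrix $Y$ with zero diagonal, put
$$\Phi_Y=\mathbb E\exp\Big(\sum_e\xi_eY_e\Big)=\sum_{|S|\le N}\xi^S\,\mathbb EY^S .$$
Then $\Phi_{Y+Y'}=\Phi_Y\Phi_{Y'}$ for independent $Y$ and $Y'$. We write $\approx$ when all coefficients agree up to negligible errors. A vector $a$ is *admissible* if $\|a\|_2\le3\sqrt n$ and at most one of its coordinates exceeds $2L$ in absolute value. For a polynomial $R$, let $|R|_1$ be the sum of the absolute values of its coefficients.

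**Lemma 3** (Chain trick). *Let $a$ be admissible. Let $R$ be a polynomial of degree at most $N$ with $R(0)=0$ and $|R|_1\le1/(4N)$. There is a random symmetric matrix $Y$ with zero diagonal such that*
$$\max_e|Y_e|\le L^2,\qquad\|Y\|\le L\sqrt n,\qquad\Phi_Y\approx\exp\big(a^\top R(\Xi)a\big).$$

*Proof.* **Choice of coefficients.** For $b(x)=\sum_{j=1}^Nb_jx^j$, define
$$Q_b(x)=\frac12\sum_{i=1}^{N-1}\Big(\sum_{j>i}b_jx^{j-i}\Big)^2 .$$
Since $|\cdot|_1$ is submultiplicative,
$$|Q_b|_1\le\tfrac N2|b|_1^2,\qquad|Q_b-Q_{b'}|_1\le N\max(|b|_1,|b'|_1)\,|b-b'|_1 .$$
Thus $b\mapsto R-Q_b \bmod x^{N+1}$ is a contraction of the ball $|b|_1\le1/(2N)$ into itself. Let $b$ be its fixed point, so that $b+Q_b\equiv R \bmod x^{N+1}$.

**A Gaussian identity.** Put $v_0=a$, and let $v_1,\dots,v_{N-1}$ be independent standard Gaussian vectors in $\mathbb R^n$. Define a linear form and a quadratic form in $\xi$ by
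$$\ell(\xi)=\sum_{i=1}^{N-1}v_i^\top\Xi v_{i-1}+\sum_{j=1}^Nb_j\,a^\top\Xi v_{j-1},\qquad\Sigma(\xi)=\sum_{i=1}^{N-1}\|\Xi v_{i-1}\|_2^2 .$$
For the moment let $\xi$ be real. The factor $\exp(\sum_iv_i^\top\Xi v_{i-1}-\frac12\Sigma)$ is the likelihood ratio of the chain $v_i=\Xi v_{i-1}+g_i$, where the $g_i$ are independent standard Gaussian vectors. Under the law of this chain,
$$\sum_jb_j\,a^\top\Xi v_{j-1}=a^\top b(\Xi)a+\sum_{i=1}^{N-1}\Big\langle\sum_{j>i}b_j\Xi^{j-i}a,\;g_i\Big\rangle .$$
Consequently
$$\mathbb E\exp\big(\ell-\tfrac12\Sigma\big)=\exp\big(a^\top(b+Q_b)(\Xi)a\big).\tag{4}$$
The exponent on the left is quadratic in the $v_i$ and vanishes at $\xi=0$. We may therefore differentiate under the expectation near zero, and (4) holds coefficient by coefficient. Modulo terms of degree greater than $N$, its right side is $\exp(a^\top R(\Xi)a)$.

**Realizing the negative variance.** Outside an event of negligible probability, $\|v_i\|_2\le3\sqrt n$ and $\|v_i\|_\infty\le L$ for all $i\ge1$. Since $\|\Xi\|_F^2=\frac2n\sum_e\xi_e^2$, we then have $\Sigma(\xi)\le18N\sum_e\xi_e^2$. Given such $v_i$, let $(G_e)$ be a centered Gaussian array with
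$$\operatorname{Var}\Big(\sum_e\xi_eG_e\Big)=18N\sum_e\xi_e^2-\Sigma(\xi).$$
Let $Y_e=\ell_e+G_e$, where $\ell_e$ is the coefficient of $\xi_e$ in $\ell$. Because we work modulo the squares $\xi_e^2$, the conditional generating function of $Y$ is $\exp(\ell-\frac12\Sigma)$.

Each summand $v^\top\Xi v'$ of $\ell$ contributes the off-diagonal part of $(vv'^\top+v'v^\top)/\sqrt n$. Admissibility gives $|\ell_e|\le CL$, and the matrix $(\ell_e)$ has norm at most $CN\sqrt n$.

The covariance of $G$ is dominated by that of independent entries of variance $18N$. Gaussian tail bounds and Anderson's inequality give $\max_e|G_e|\le C\sqrt N L$ and $\|G\|\le C\sqrt{Nn}$, outside an event of negligible probability. Truncate $Y$ on the exceptional events. The stated bounds hold because $N=o(L)$, and (4) gives the formula for $\Phi_Y$. ∎

### B.4 The noise matrix

Fix $w$ and $p$ as in Theorem 6. Put
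$$q=q_p,\qquad D=L^5,\qquad t=n^{1/q}/L,\qquad\delta=L/D^p,\qquad T=\delta t=n^{1/q}/D^p .$$
Since $n^{1/q}\ge n^{p/k}\ge D^{3p}$ and $q\ge2$,
$$D^{2p}\le T\le\sqrt n/D^p .\tag{5}$$

**The planted vector.** Draw a standard Gaussian vector $g$. By the Dvoretzky–Kiefer–Wolfowitz inequality, Lemma 2 applies to it w.h.p. When it does not, put $g'=g$. Obtain $y$ by permuting the coordinates of $g'$ uniformly at random and multiplying by an independent uniform sign $\varsigma$. Let $\alpha$ be the final position of the coordinate moved to $t$, or $\alpha=1$ if none was moved.

The mixed moments of $y$ of order at most $q$ are determined by the first $q$ power sums of $g'$, so they are Gaussian. The moments of odd order $q+1$ vanish. Thus $y$ matches the Gaussian moments through order $q+1$.

Also $\|y\|_2=\|g\|_2$. Outside an event of negligible probability, $\|g\|_2\le2\sqrt n$ and $\|g\|_\infty\le L$. The vectors $w$ and $w\pm y$ are then admissible.

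**The matrix.** Put $\gamma=\delta L^{3p}$, which is at most $1/N$. Given such a $y$, apply Lemma 3 independently to the three pairs
$$(a,R)=\big(w+y,\tfrac\gamma4x^p\big),\qquad\big(w-y,-\tfrac\gamma4x^p\big),\qquad\big(w,-\tfrac{\gamma^2}2x^{2p}\big).$$
Let $Y$ be $L^{-3}$ times the sum of the three matrices. For the exceptional $y$, put $Y=0$. Then $|Y_e|\le1/4$ and $\|Y\|=o(\sqrt n)$. For the other $y$,
$$\Phi_{Y\mid y}\approx\exp\Big(\delta\,y^\top\Xi^pw-\tfrac{\delta^2}2\,w^\top\Xi^{2p}w\Big),\tag{6}$$
which is (1).

All degrees in $\xi$ on the right are multiples of $p$. For $m\ge1$, each coefficient of degree $mp$ is a polynomial in $y$ of degree at most $m$ whose Gaussian mean is zero. Since $k<p(q+2)$, only $m\le q+1$ occurs in degree at most $k$. Hence $\mathbb EY^S$ is negligible for $1\le|S|\le k$.

Lemma 1 now gives a $k$-wise independent noise matrix $H$ with profile $P$. W.h.p. it equals the rounding $H^0$ of $Y$, and by (3) it satisfies $\|H\|\le2\sqrt n$.

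## C Powers of the constructed matrix

Since $H=H^0$ w.h.p., we may take $X=H^0/\sqrt n$ in this appendix. Put $x=\delta y$. W.h.p., (6) holds, $x_\alpha=\varsigma T$, and $|x_i|\le1$ for $i\ne\alpha$. We condition on such a $y$ throughout.

### C.1 Counting walks

**Lemma 4.** *Let $v$ be a fixed vector with $\|v\|_\infty\le\mu$. Then:*

*(i) $\mathbb E(X^jv)_\alpha^2\le D^j$ for $1\le j<p$;*

*(ii) $\mathbb E(X^jv)_\alpha^2\le D^{j-p+1}T^2$ for $p\le j\le2k$;*

*(iii) $\mathbb E\big((X^pw)_\alpha-x_\alpha\big)^2\le D^pT$.*

*Proof.* A *trail* is a directed walk with no repeated edge and no loop. By (3) and (6), for $|S|\le N$ and up to a negligible error, $\mathbb E(H^0)^S$ equals $n^{-|S|/2}$ times a sum over the partitions of $S$ into trails of lengths $p$ and $2p$. The summand is the product of the weights of the trails. A trail from $i$ to $i'$ has weight $x_iw_{i'}$ if its length is $p$, and $-\frac{\delta^2}2w_iw_{i'}$ if its length is $2p$. The negligible errors remain negligible in all the sums below.

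Expand $(X^jv)_\alpha^2$ over walks of length $2j$ with midpoint $\alpha$. Each entry of $H^0$ takes two values, so for $m\ge2$ we have $(H^0_e)^m=c+c'H^0_e$ with $|c|,|c'|\le1$. The mean weight of a walk is therefore a combination of the moments $\mathbb E(H^0)^S$, with coefficients at most 1 in absolute value. Here $S$ contains all edges traversed once and some of the other edges of the walk.

A *term* consists of a walk up to relabeling of the vertices other than $\alpha$, a choice of $S$, and a partition of $S$ into trails. There are at most $(2j+1)^{2j}\,2^{2j}\,(2j)!\,4^{2j}$ terms. For a given term, let

* $e_1$ and $e_2$ be the numbers of edges traversed once and more than once;
* $e'=|S|-e_1$;
* $\beta$ be the cycle rank of the graph of the walk, counting loops as cycles;
* $h$ be the number of trails of length $p$ that start at $\alpha$.

The graph has $e_1+e_2-\beta$ vertices other than $\alpha$, and there are at most $2j/p$ trails. Summed over labelings, the term is bounded in absolute value by
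$$\mu^{2+2j/p}\,n^{e_1+e_2-\beta}\,n^{-j}\,n^{-|S|/2}\,T^h=\mu^{2+2j/p}\,n^{-\Delta/2}\,T^h,\tag{7}$$
where $\Delta=2\beta+e'+(2j-e_1-2e_2)\ge0$. Since $j=o(L)$, the number of terms times $\mu^{2+2j/p}$ is at most $L^{4j}$.

The edges traversed an odd number of times form a graph with at most two vertices of odd degree. They split into at most one path and at most $\beta$ edge-disjoint cycles. So at most $2+2\beta$ of them meet $\alpha$, and
$$h\le2+2\beta+e'\le2+\Delta .\tag{8}$$

*Proof of (i).* Here $|S|<2p$, so $h\le1$. Every vertex is within distance $j<p$ of $\alpha$. If $h=1$, the graph therefore cannot be a tree, and $\Delta\ge2$. In all cases $n^{-\Delta/2}T^h\le1$.

*Proof of (ii).* By (7) and (8), the terms with $\Delta\ge1$ contribute at most $L^{4j}T^3/\sqrt n$. The terms with $h\le1$ contribute at most $L^{4j}T$. By (5), these two amounts sum to at most $D^{j-p}T^2$.

The remaining terms have $\Delta=0$ and $h=2$. The graph is then a tree, no edge is traversed more than twice, and $S$ is the path between the ends of the walk. Moreover $e_1\ge2p$, so $e_2\le j-p$. Each step either reaches a new vertex or returns along an edge toward the start. Up to relabeling, the walk is determined by its set of return steps, which leaves at most $(2j+1)^{j-p}$ choices. The path $S$ has at most $4^{2j/p}$ partitions into trails. Since $j/p\le j-p+1$, these terms contribute at most
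$$(2j+1)^{j-p}(4\mu)^{2+2j/p}\,T^2\le L^{j-p+1}T^2 .$$

*Proof of (iii).* Take $j=p$ and $v=w$, so that $h\le2$. The terms with $h\le1$ or $\Delta\ge1$ contribute at most $L^{4p}T$. Exactly one term remains: a path of length $2p$, split into two trails which start at its midpoint $\alpha$. Writing $i,i'$ for the ends of the path and using $\|w\|_2^2=n$, its value is
$$x_\alpha^2\,n^{-2p}\sum_{\text{labelings}}w_i^2w_{i'}^2=x_\alpha^2\big(1+O(p^2/n)\big).$$

For the first moment, apply the same expansion to walks of length $p$ starting at $\alpha$. The bound (7) holds with $p$ in place of $2j$, and $h\le1$. The only term with $h=1$ and $\Delta=0$ is a path directed away from $\alpha$, which contributes $x_\alpha(1+O(p^2/n))$. The others contribute at most $L^{4p}$ in total. Combining the two moments gives
$$\mathbb E\big((X^pw)_\alpha-x_\alpha\big)^2=O(L^{4p}T),$$
which is at most $D^pT$. ∎

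### C.2 Proofs of the lower bounds in Theorems 5 and 6

Lemma 4(iii) and (5) show that $(X^pw)_\alpha=(1+o(1))\varsigma T$ w.h.p. Since $T/2\ge\Lambda^{-p}n^{1/q_p}$, this completes the proof of Theorem 6.

For Theorem 5, note that the two terms of $\sqrt n\,\Psi_k(\Lambda\theta)$ are the values of $(\Lambda\theta)^{-p}n^{1/q_p}$ at $p=1$ and $p=p_*$. Choose the $p$ which gives the larger term, and construct $H$ as in B.4. Put
$$U=\theta^{-p}T=D^{2p}(\Lambda\theta)^{-p}n^{1/q_p}.$$
Our choice of $p$, together with $n^{1/k}\ge\Lambda$, $\theta\ge\Lambda$ and $2p_*\le k$, gives
$$U\ge\tfrac12D^2\sqrt n\,\Psi_k(\Lambda\theta),\qquad U\ge D^2/\theta,\qquad U\ge\theta^{-k}\sqrt n .\tag{9}$$

W.h.p. $\|X\|\le2$. The expansion (2) then holds with $c_s=\mathbb 1\{s=1\}+O(1/\theta)$. Also $|\tilde\theta-\theta|\le2$, so $\tilde\theta^{-j}=(1+o(1))\theta^{-j}$ uniformly for $j\le2k$.

Apply Markov's inequality to Lemma 4(i) and (ii). With probability $1-O(k/L^2)$, every $|(X^jw^{(s)})_\alpha|$ with $s\le r$ and $1\le j\le2k$ is at most $L$ times the square root of its bound. Using $\theta\ge D^3$ and (9), the contributions to $\sqrt n(\tilde u_\alpha-u_\alpha)$ in (2) are as follows.

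* The term $j=p$, $s=1$ contributes $(1+o(1))\varsigma U$.
* The terms $0\le j<p$, after subtracting $w_\alpha$, contribute $O(L\sqrt D/\theta)=o(U)$.
* The terms $j=p$, $s\ne1$, and the terms $p<j\le2k$, contribute $O(LD/\theta)\,U=o(U)$.
* The terms $j>2k$, bounded in 2-norm, contribute $O\big((3/\theta)^{2k}\sqrt n\big)=o(U)$.

Hence, w.h.p.,
$$\varsigma\,(\tilde u_\alpha-u_\alpha)=(1+o(1))\,U/\sqrt n\ge2\Psi_k(\Lambda\theta).\qquad∎$$
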